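\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\pagestyle{headings}
\mainmatter

\title{A Short Proof of a Corrected Guarantee for \\
Patch-Based Image Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Corrected Guarantee for Patch-Based Segmentation}
\institute{}

\maketitle

\begin{abstract}
Chen, Shah, and Golland stated an error bound for patch-based
nearest-neighbor and weighted majority voting segmentation in terms of the gap
between oppositely labeled training patches. We show that the bound is false
in the generality stated: their hypotheses allow the bound to tend to zero
while both methods mislabel half of the pixels. We then give a half-page proof
of a corrected version that treats both methods at once. For patches of
dimension $d$ and noise level $\sigma$, the original bound holds with its
original constants when the gap is at least $74d\sigma^2$. For an arbitrary
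gap, it holds once its second term is multiplied by $e^{4d/7}$. The linear
growth of this threshold and the exponential growth of this factor are both
necessary.
\end{abstract}

\section{Introduction}

Patch-based methods label a pixel of a new image by comparing the patch around
it to labeled training patches, and then either copying the label of the best
match or taking a weighted vote. They are common in medical imaging
\cite{coupe,rousseau}. To explain their success, Chen, Shah, and Golland
\cite{csg} modeled each patch as a noisy copy of one of finitely many labeled
prototypes. Their main theorem bounds the error rate by two terms, one
decaying with the number of training images and the other with the gap between
training patches of opposite labels. It builds on the time series analysis of
Chen, Nikolov, and Shah \cite{cns}, and both works are surveyed in
\cite[Chapter~5]{monograph}.

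The patch dimension does not appear in this bound. Yet in high dimensions,
noise alone pushes independent samples far apart \cite{hmn}, and
nearest-neighbor rules can perform poorly \cite{chanhall,hmn}. A wide gap in
the training data may therefore say nothing about how well the labels can be
told apart.

In this paper, we show that Theorem~1 of \cite{csg} is false as stated, so
that no proof of it at full strength exists. What we prove instead is the same
bound with a correction for the dimension, which disappears once the gap
exceeds a constant multiple of the noise energy of a patch. We are not aware
of an earlier counterexample or correction. Section~\ref{sec:pointwise}
recalls the model and states the corrected guarantee.
Section~\ref{sec:counter} refutes the original statement and shows that the
correction has the right order. Complete proofs follow in the supplementary
material at the end.

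Our argument owes its outline to \cite{cns}: find a training example from the
same prototype as the test example, and compare each wrongly labeled example
to it using Markov's inequality and a sub-Gaussian moment bound. That paper
also remarks that a gap proportional to the dimension is natural, although its
theorems do not assume one. Our addition is to ask for a training example that
lies \emph{close} to the prototype. The training data can then be held fixed,
and one calculation covers both labels and both methods, which \cite{cns}
analyzes separately. Beyond the triangle inequality, Markov's inequality, and
a union bound, we use only the definition of sub-Gaussian noise. We have not
examined the supplementary proof of \cite{csg}; our counterexamples concern
the statement printed there.

\section{Pointwise Segmentation and a Corrected Guarantee}
\label{sec:pointwise}

We keep the setting and notation of \cite{csg}. Pixels form a finite set
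$\mathcal{I}$. At pixel $i$, an intensity image $Y$ has a patch
$Y[i]\in\mathbb{R}^d$, and its label image $L$ has a value $L(i)\in\{+1,-1\}$.

\textbf{Model.}
Pixel $i$ has at most $\mathcal{C}_{\max}$ mixture components. Component $c$
is drawn with probability $\rho_{ic}\ge\rho_{\min}>0$, and then
\[
L(i)=\lambda_{ic},\qquad Y[i]=\mu_{ic}+W .
\]
Here the label $\lambda_{ic}$ and mean $\mu_{ic}$ are fixed. Given the
component, the entries of $W$ are i.i.d., have mean zero, and are sub-Gaussian
with parameter $\sigma>0$, meaning that each entry $X$ satisfies
$\mathbb{E}[e^{tX}]\le e^{t^2\sigma^2/2}$ for all real $t$. Multiplying these
inequalities over the entries, and expanding them at $t=0$, gives respectively
\begin{equation}
\label{eq:noise}
\mathbb{E}\big[e^{\langle W,x\rangle}\big]\le e^{\sigma^2\|x\|^2/2}
\quad(x\in\mathbb{R}^d),
\qquad
\mathbb{E}\|W\|^2\le d\sigma^2 .
\end{equation}
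Patches within one image may depend on each other arbitrarily. The training
data $\mathcal{T}$ consist of $n$ i.i.d.\ pairs $(Y_1,L_1),\dots,(Y_n,L_n)$
from the model, independent of the test pair $(Y,L)$.

\textbf{Inference.}
The user picks a set $N(i)$ of pixels for each $i$, and we write
$|N|=\max_i|N(i)|$. We call the training patches $Y_u[j]$ with $1\le u\le n$
and $j\in N(i)$, labeled $L_u(j)$, the \emph{voters} for pixel $i$.
\textit{Nearest-neighbor segmentation} returns the label of a voter closest to
$Y[i]$ in Euclidean norm. \textit{Weighted majority voting} gives each voter
$b$ the weight $\exp(-\theta\|Y[i]-b\|^2)$ and returns the label of larger
total weight. Ties may be broken in any way. For either method, $\mathrm{err}$
denotes the fraction of pixels that are mislabeled.

\textbf{Theoretical guarantee.}
The \textit{jigsaw condition} with neighborhood $N^*$ says that for each pixel
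$i$ and each of its components $c$, some pixel $j\in N^*(i)$ has a component
with mean $\mu_{ic}$, label $\lambda_{ic}$, and weight at least $\rho_{\min}$.
The \textit{separation gap} is
\[
\mathcal{G}\triangleq
\min_{\substack{u,v\in\{1,\dots,n\},\ i\in\mathcal{I},\ j\in N(i)\\
                L_u(i)\ne L_v(j)}}
\|Y_u[i]-Y_v[j]\|^2 ,
\]
with $\min\emptyset=\infty$. Theorem~1 of \cite{csg} asserts that if the
jigsaw condition holds, $N(i)\supseteq N^*(i)$ for all $i$, and
$\theta=1/(8\sigma^2)$, then both methods satisfy
\begin{equation}
\label{eq:original}
\mathbb{E}[\mathrm{err}]\le
|\mathcal{I}|\mathcal{C}_{\max}\exp\Big(-\frac{n\rho_{\min}}{8}\Big)
+|N|n\exp\Big(-\frac{\mathcal{G}}{16\sigma^2}\Big).
\end{equation}
Because $\mathcal{G}$ is random, this needs an interpretation. One can
condition on the training data, average the right-hand side, or replace
$\mathcal{G}$ by a constant that bounds it from below almost surely. All three
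readings fail in general, as Section~\ref{sec:counter} shows. The following
theorem, proved in Section~\ref{sec:proof}, repairs all three under the
original hypotheses.

\begin{theorem}
\label{thm:main}
Assume the model above and the jigsaw condition, let $N(i)\supseteq N^*(i)$
for all $i$, and let $\theta=1/(8\sigma^2)$. Put
\[
\kappa=
\begin{cases}
1 & \text{if }\mathcal{G}\ge 74\,d\sigma^2,\\
e^{4d/7} & \text{otherwise.}
\end{cases}
\]
With probability at least
$1-|\mathcal{I}|\mathcal{C}_{\max}\exp(-n\rho_{\min}/8)$ over the training
data, both methods satisfy, at every pixel $i$,
\begin{equation}
\label{eq:conditional}
\mathbb{P}(\text{mislabel pixel }i\mid\mathcal{T})
\le\kappa\,|N|n\exp\Big(-\frac{\mathcal{G}}{16\sigma^2}\Big).
\end{equation}
Consequently,
\begin{equation}
\label{eq:expected}
\mathbb{E}[\mathrm{err}]\le
|\mathcal{I}|\mathcal{C}_{\max}\exp\Big(-\frac{n\rho_{\min}}{8}\Big)
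+|N|n\,\mathbb{E}\Big[\kappa\exp\Big(-\frac{\mathcal{G}}{16\sigma^2}\Big)\Big].
\end{equation}
\end{theorem}

\noindent
Thus the bound of \cite{csg} holds with no change of constants when
$\mathcal{G}\ge74d\sigma^2$. It also holds for every gap when
$|N|n\ge e^{5d}$, since in that case a gap below $74d\sigma^2$ makes the
right-hand side of \eqref{eq:conditional} exceed $1$ even without $\kappa$.

The proof shows a little more: in \eqref{eq:expected}, the factor
$|\mathcal{I}|\mathcal{C}_{\max}$ can be replaced by~$2$. So the number of
training images need not grow with the image size. Specifically, suppose that
$n\ge\frac{8}{\rho_{\min}}\log(4/\varepsilon)$ and that
\[
\mathcal{G}\ge\sigma^2\max\big\{74d,\ 16\log(2|N|n/\varepsilon)\big\}
\]
with probability at least $1-\delta$. Then
$\mathbb{E}[\mathrm{err}]\le\varepsilon+\delta$.

To see where the dimension enters, let $a$ be a training patch with the same
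mean $\mu$ as the test patch. The difference $Y[i]-a$ is centered and
sub-Gaussian with parameter $\sqrt2\sigma$. If it were independent of the
training data, one would get the exponent $\theta-4\sigma^2\theta^2$ that
appears in \cite{cns}, which equals $1/(16\sigma^2)$ at
$\theta=1/(8\sigma^2)$. Given the training data, however, $Y[i]-a$ has mean
$\mu-a$, whose length under Gaussian noise is about $\sigma\sqrt d$. The
factor $\kappa$ pays for this offset.

\section{Counterexamples to the Original Guarantee}
\label{sec:counter}

\textbf{Model.}
Our examples use actual images with overlapping patches of raw intensities.
Let $\mathcal{I}$ be a periodic $q\times q\times q$ grid, and let patches be
cubes of odd side $m\le q$, so that $d=m^3$. To generate an image, draw a
uniform sign $\lambda$ and set
\[
L(i)=\lambda,\qquad Y(i)=\eta\lambda+Z(i)\qquad(i\in\mathcal{I}),
\]
where $Y(i)$ is the intensity at pixel $i$ and $\eta\ge0$ is a constant. The
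$Z(i)$ are i.i.d., independent of $\lambda$, and either standard Gaussian or
uniform on $\{+1,-1\}$. This is an instance of the model with $\sigma=1$,
$\mathcal{C}_{\max}=2$, and $\rho_{\min}=1/2$. All pixels have the same
mixture, so the jigsaw condition holds with $N(i)=N^*(i)=\{i\}$. If a pixel is
not allowed to be its own neighbor, one adjacent pixel can be used instead,
with the same proofs.

\textbf{A gap made of noise.}
In the first example, the intensities carry no information about the labels,
but the gap is large.

\begin{proposition}
\label{prop:gaussian}
Let $\eta=0$ and let the noise be Gaussian. Then both methods have
$\mathbb{E}[\mathrm{err}\mid\mathcal{T}]=1/2$, whereas
\[
\mathbb{E}\big[e^{-\mathcal{G}/16}\big]\le n^2|\mathcal{I}|\,(4/5)^{d/2}.
\]
Moreover, for each $\tau\in(0,2)$ there is a constant $\beta>0$, depending
only on $\tau$, such that
$\mathbb{P}(\mathcal{G}<\tau d)\le n^2|\mathcal{I}|e^{-\beta d}$.
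\end{proposition}

\noindent
For instance, take $n=300$ images of side $q=64$ and patches of side $m=7$.
The right-hand side of \eqref{eq:original} then has expectation at most
\[
2\cdot64^3e^{-300/16}+300^3\cdot64^3\,(4/5)^{343/2}<0.004,
\]
so it is below $0.1$ with probability at least $0.96$. The true expected error
rate is $1/2$. This refutes the averaged and the conditional readings of
\eqref{eq:original}.

The same example shows that the correction has the right order. Take $q=m$ and
$n=\lceil32\log d\rceil$, so that the first term of \eqref{eq:original} is at
most $2/d$, and let $d\to\infty$. Any factor depending only on $d$ that could
replace $\kappa$ in \eqref{eq:expected} must then be at least
$(5/4)^{d/2-o(d)}$. Also, for any $\tau\in(0,2)$, we have
$\mathcal{G}\ge\tau d$ with probability tending to one, while
$ne^{-\tau d/16}\to0$. Hence the constant $74$ in Theorem~\ref{thm:main}
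cannot be lowered below $2$.

\textbf{A gap that always holds.}
One might hope to save \eqref{eq:original} by using a deterministic lower
bound on $\mathcal{G}$, or the gap between the component means. The second
example excludes both.

\begin{proposition}
\label{prop:signs}
Let the noise be uniform on $\{+1,-1\}$, and take $q=m$,
$n=\lceil32\log d\rceil$, $g=16\log d$, and $\eta=\sqrt{g/(4d)}$. The two
component means are at squared distance $g$, and for large $d$ every training
set has $\mathcal{G}\ge g$. Nevertheless, $\mathbb{E}[\mathrm{err}]\to1/2$ for
both methods as $d\to\infty$.
\end{proposition}

\noindent
With $g$ in place of $\mathcal{G}$, the right-hand side of \eqref{eq:original}
is at most $(2+n)/d$, which tends to zero. Here the labels are easy to
recover: by \eqref{eq:noise} and Markov's inequality, the sign of the sum of
the entries of $Y[i]$ is wrong with probability at most
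$e^{-\eta^2d/2}=d^{-2}$. The two methods fail because the noise in the
distances overwhelms this signal.

\section{Conclusions}

The guarantee of \cite{csg} fails in general because the observed gap counts
noise as separation. Once the gap exceeds a constant multiple of $d\sigma^2$,
the guarantee holds as written, and it follows from one expectation bound for
the total weight of the wrongly labeled voters. The best such constant lies
between $2$ and $74$. We have favored a short proof over a small constant, and
we leave its exact value open.

\appendix

\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Rescale so that $\sigma=1$ and $\theta=1/8$, and put $r=\sqrt{8d/7}$.

\textbf{Training data.}
Call component $c$ of pixel $i$ \emph{covered} if some training image has
$L_u(i)=\lambda_{ic}$ and $\|Y_u[i]-\mu_{ic}\|\le r$. By \eqref{eq:noise} and
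Markov's inequality, a noise vector has norm at most $r$ with probability at
least $1/8$. The training images are independent, so a given component is
uncovered with probability at most
$(1-\rho_{\min}/8)^n\le e^{-n\rho_{\min}/8}$. Hence all components of all
pixels are covered, except with probability at most
$|\mathcal{I}|\mathcal{C}_{\max}e^{-n\rho_{\min}/8}$. Fix such training data.

\textbf{Test patch.}
Fix a pixel $i$ and condition on the component of the test patch. Move the
origin to the mean of this component, so that $Y[i]=W$. By coverage and the
jigsaw condition, there is a correctly labeled voter $a$ with $\|a\|\le r$.
Either method can err only if the wrongly labeled voters $b$ together weigh at
least as much as $a$, that is, only if
\[
R\triangleq\sum_{b\text{ wrongly labeled}}
\exp\Big(\frac{\|W-a\|^2-\|W-b\|^2}{8}\Big)\ge1 .
\]
(If the nearest neighbor is wrongly labeled, its term alone is at least $1$.)

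Fix such a $b$ and put $s=\|b\|+r$, so that $\|b-a\|\le s$. Coverage at pixel
$i$ itself gives a correctly labeled patch $Y_u[i]$ of norm at most $r$, so
the definition of the gap yields $\sqrt{\mathcal{G}}\le\|Y_u[i]-b\|\le s$. By
\eqref{eq:noise}, the term of $R$ belonging to $b$ has expectation
\begin{align*}
e^{(\|a\|^2-\|b\|^2)/8}\;\mathbb{E}\big[e^{\langle W,\,b-a\rangle/4}\big]
&\le\exp\Big(\frac{r^2-(s-r)^2}{8}+\frac{s^2}{32}\Big)\\
&=e^{s(8r-s)/32}\,e^{-s^2/16}
\;\le\;\kappa\,e^{-\mathcal{G}/16}.
\end{align*}
The last step holds because $s(8r-s)/32\le r^2/2=4d/7$ for all $s$, while
$\mathcal{G}\ge74d>64r^2$ forces $s>8r$. There are at most $|N|n$ voters, so
$\mathbb{P}(R\ge1)\le\mathbb{E}[R]\le\kappa|N|ne^{-\mathcal{G}/16}$.
Averaging over the test component proves \eqref{eq:conditional}. Averaging
over pixels and training data, with $\mathrm{err}\le1$ when coverage fails,
proves \eqref{eq:expected}. \qed

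\begin{remark}
Once the pixel and the test component are fixed, the argument needs only two
components to be covered: the test component at $i$, and one jigsaw copy of it
in $N^*(i)$. The test component is independent of $\mathcal{T}$, so
conditioning on it first gives \eqref{eq:expected} with $2$ in place of
$|\mathcal{I}|\mathcal{C}_{\max}$.
\end{remark}

\section{Proofs for the Counterexamples}

\textbf{Proof of Proposition~\ref{prop:gaussian}.}
The test label is a uniform sign independent of $(Y,\mathcal{T})$, so given
$\mathcal{T}$, any prediction is wrong with probability $1/2$.

Oppositely labeled patches come from different images. Thus $\mathcal{G}$ is
at least the minimum of $\|Y_u[i]-Y_v[j]\|^2$ over all $u\ne v$,
$i\in\mathcal{I}$, and $j\in N(i)$. There are at most $n^2|\mathcal{I}|$ such
terms, and each difference $Y_u[i]-Y_v[j]$ has law
$\mathcal{N}(0,2\mathbf{I}_{d\times d})$. For $t>0$, the Gaussian integral
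therefore gives
\[
\mathbb{E}\big[e^{-t\mathcal{G}}\big]\le n^2|\mathcal{I}|\,(1+4t)^{-d/2}.
\]
Taking $t=1/16$ proves the first bound. By Markov's inequality, the second
holds with $\beta=\frac12\log(1+4t)-\tau t$, which is positive for small $t$
because $\tau<2$. \qed

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:signs}.}
The means are $\pm\eta\mathbf{1}$, where $\mathbf{1}$ is the all-ones vector,
and their squared distance is $4\eta^2d=g$. Take $d$ large enough that
$\eta\le1/2$. In each coordinate, a patch labeled $+1$ minus a patch labeled
$-1$ equals $2\eta$ or $2\eta\pm2$, which is at least $2\eta$ in absolute
value. Hence $\mathcal{G}\ge g$.

Now fix a pixel. Let $\lambda$ and $W$ be the label and noise of the test
patch, and let $\lambda_u$ and $W_u$ be those of the single voter from image
$u$. We compare the true squared distance with its noise part:
\[
D_u=\|(\lambda-\lambda_u)\eta\mathbf{1}+W-W_u\|^2,
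\qquad
S_u=\|W-W_u\|^2 .
\]
Expanding the square and using the Cauchy--Schwarz inequality,
\[
\mathbb{E}|D_u-S_u|
\le g+4\eta\,\mathbb{E}|\langle\mathbf{1},W-W_u\rangle|
\le g+4\eta\sqrt{2d}=g+\sqrt{8g}.
\]
Since $n$ and $g$ are $O(\log d)$, Markov's inequality and a union bound show
that, with probability tending to one,
\begin{equation}
\label{eq:close}
|D_u-S_u|\le d^{1/4}\quad\text{for all }u.
\end{equation}
Given $W$, the variables $S_u/4$ are independent with law
$\mathrm{Binomial}(d,1/2)$, whose largest atom is $O(d^{-1/2})$. So with
probability $1-O(n^2d^{-1/4})$, which also tends to one,
\begin{equation}
\label{eq:apart}
|S_u-S_v|>3d^{1/4}\quad\text{for all }u\ne v.
\end{equation}

Let $u^*$ be the first index minimizing $S_u$. When \eqref{eq:close} and
\eqref{eq:apart} hold, $D_u>D_{u^*}+d^{1/4}$ for every $u\ne u^*$. Voter $u^*$
is then the nearest neighbor. For large $d$ it also outweighs all other voters
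combined, because $ne^{-d^{1/4}/8}<1$. Both methods therefore return
$\lambda_{u^*}$ with probability tending to one. But $u^*$ depends only on the
noise, which is independent of all the labels, so
$\mathbb{P}(\lambda_{u^*}\ne\lambda)=1/2$. These estimates are the same at
every pixel, and so $\mathbb{E}[\mathrm{err}]\to1/2$. \qed

\end{document}
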